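# A stochastic Lagrangian method of near-optimal complexity for nonconvex problems with arbitrarily many nonlinear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study smooth nonconvex problems with $M$ blocks of nonlinear conic constraints, where one oracle call reveals one block. We propose a single-loop stochastic augmented Lagrangian method whose complexity does not depend on $M$. Under the usual error-bound regularity condition, it finds an $\varepsilon$-KKT point with $O(\varepsilon^{-3}\log^3(1/\varepsilon))$ calls. Under a uniform Mangasarian–Fromovitz condition, it needs $\tilde O(\delta^{-1}\varepsilon^{-3})$ calls when a fraction $\delta$ of the constraints may be violated by more than $\varepsilon$. Lower bounds for all randomized algorithms show that both results are optimal up to logarithmic factors. The method subtracts proximal terms from the dual regularizer at every dyadic time scale. Movement of the multipliers then lowers a potential by enough to pay for the sampling error that it causes.

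**Keywords** Nonconvex optimization · Augmented Lagrangian · Constraint sampling · Variance reduction · Lower bounds

**Mathematics Subject Classification (2020)** 90C30 · 90C15 · 90C26 · 68Q25

## 1 Introduction

Many models impose one constraint for each data point or scenario. They take the form

$$
\text{minimize } h(u)=\sum_{q=1}^M\omega_qh_q(u)\quad\text{subject to } c_q(u)\in S_q\ \ (1\le q\le M),\quad u\in C, \tag{1.1}
$$

where $h_q$ and $c_q$ are smooth and possibly nonconvex, the $S_q$ are convex cones and $C$ is convex. Equalities and inequalities are special cases. When $M$ is large, even one pass over the constraints is expensive, so they should be sampled along with the objective.

Papadimitriou and Vũ [19] proposed a mini-batch augmented Lagrangian method (ALM) with line search for (1.1). Their main result [19, Theorem 3] is the summability of stepsize-weighted primal and dual residuals. It requires batches that grow faster than linearly with the iteration counter. Under further hypotheses on the generated sequences, they deduce convergence of a subsequence to a KKT point and an iteration bound of order $\varepsilon^{-2}$. With a fixed variance bound, those iterations draw more than $\varepsilon^{-4}$ samples. Each iteration also evaluates all $M$ blocks, to select the penalty and to update the multiplier.

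Without functional constraints, the optimal sample complexity under mean-square smoothness is $\varepsilon^{-3}$ [3, 11]. This order has been reached for equality constraints that are evaluated in full [16, 17]. It has also been reached for equality constraints in expectation, with linearly independent gradients and Lipschitz Hessians [9]. For (1.1), all these bounds grow with $M$. The method of Jin and Wang [14] does sample the constraints, but its bounds are of order $\varepsilon^{-5}$ at best.

**Contribution:** We determine the complexity of (1.1), uniformly in $M$ and up to logarithms, under two standard regularity conditions.

- We give a single-loop ALM that never passes over all constraints and stores no multiplier vector. Theorem 1 replaces the summability statement of [19] by an explicit bound on the stationarity and complementarity residuals. It makes no assumption on the generated sequences and needs no constraint qualification.
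- Under an error-bound condition, the method finds an $\varepsilon$-KKT point with $\tilde O(\varepsilon^{-3})$ single-block evaluations. Under a uniform Mangasarian–Fromovitz condition, it needs $\tilde O(\delta^{-1}\varepsilon^{-3})$ evaluations, where $\delta$ bounds the total weight of the blocks violated by more than $\varepsilon$ (Theorem 2).
- Neither bound can be improved by more than logarithmic factors (Theorem 3). The lower bound $\Omega(\delta^{-1}\varepsilon^{-3})$ already holds for a deterministic objective, scalar inequalities and a feasible starting point.

**Structure:** Section 2 fixes the notation and Section 3 describes the method. Section 4 proves the main theorem and derives feasibility. Section 5 gives the upper and lower complexity bounds. Section 6 compares them with earlier work and credits the ideas that we use.

## 2 Preliminaries

**Problem 1** Let $\omega_1,\dots,\omega_M>0$ sum to one and let $C\subset\mathbb R^K$ be nonempty, closed and convex. For each $q$, let $h_q:\mathbb R^K\to\mathbb R$ and $c_q:\mathbb R^K\to\mathbb R^{m_q}$ be continuously differentiable, and let $S_q\subset\mathbb R^{m_q}$ be a nonempty closed convex cone. The task is to solve (1.1). The weights and the sets are known. An *oracle call* at $(q,u)$, with $u\in C$, returns $h_q(u)$, $\nabla h_q(u)$, $c_q(u)$ and the Jacobian $J_q(u)$ of $c_q$.

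This is the problem of [19], with the right-hand sides absorbed into the maps $c_q$.

**Notations.** The norm $\|\cdot\|$ is Euclidean, $P_A$ is the projection onto $A$, and $N_C$ is the normal cone to $C$. Let $S=\prod_qS_q$ and let $S^\ominus$ be its polar cone. We use Moreau's orthogonal decomposition $z=P_{S_q}z+P_{S_q^\ominus}z$. The violation of block $q$ is

$$r_q(u)=P_{S_q^\ominus}c_q(u),\qquad\text{so that}\quad \|r_q(u)\|=\operatorname{dist}(c_q(u),S_q).$$

As in [19], $\langle\lambda\,\|\,v\rangle=\sum_q\omega_q\langle\lambda_q,v_q\rangle$ and $|||v|||^2=\langle v\,\|\,v\rangle$.

**Definition 1** For $u\in C$, $\lambda\in S^\ominus$ and $\vartheta>0$, set

$$
\operatorname{stat}(u,\lambda)=\operatorname{dist}\Big(-\nabla h(u)-\sum_q\omega_qJ_q(u)^\top\lambda_q,\ N_C(u)\Big),
$$

$$
\operatorname{comp}(u,\lambda)=-\langle\lambda\,\|\,P_Sc(u)\rangle\ge0,\qquad
\operatorname{viol}_\vartheta(u)=\sum_{q:\ \|r_q(u)\|>\vartheta}\omega_q .
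$$

Suppose that $\operatorname{stat}(u,\lambda)\le\varepsilon$ and $\operatorname{comp}(u,\lambda)\le\varepsilon$. The pair $(u,\lambda)$ is *$\varepsilon$-KKT* if $|||r(u)|||\le\varepsilon$. It is *$(\varepsilon,\delta)$-KKT* if $\operatorname{viol}_\varepsilon(u)\le\delta$.

For inequalities, $\operatorname{comp}$ is the weighted sum of the products of multipliers and slacks. The $0$-KKT pairs are exactly the KKT pairs. Allowing violations on a set of weight $\delta$ is customary when constraints are sampled [7].

**Definition 2** Fix an integer $n\ge1$ and reals $p\ge2$, $\rho>0$, $\Lambda>0$. Put

$$p^*=p/(p-1),\qquad \nu=n^{1/p},\qquad\bar\rho=(p-1)\rho,\qquad\gamma=\Lambda/\rho .$$

A *tuple* $\xi=(q_1,\dots,q_n)$ consists of independent indices with law $\omega$, and $\mathbf E_\xi$ is the expectation over one fresh tuple. For $v=(v_q)_q$ write $v_\xi=(v_{q_i})_{i\le n}$, and define $c_\xi$, $J_\xi$, $S_\xi$ in the same way. Let $h_\xi=\frac1n\sum_ih_{q_i}$. On $\bigoplus_i\mathbb R^{m_{q_i}}$ consider the mutually dual norms

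$$\|z\|_p=\Big(\sum_i\|z_i\|^p\Big)^{1/p},\qquad\|y\|_*=\Big(\sum_i\|y_i\|^{p^*}\Big)^{1/p^*}.$$

Finally, set

$$
Y_\xi=\{y\in S_\xi^\ominus:\|y\|_*\le\Lambda\},\quad R(y)=\frac{\|y\|_*^2}{2\rho},\quad D(y,y')=R(y)-R(y')-\langle\nabla R(y'),y-y'\rangle .
$$

**Lemma 1** *The following hold.*

(i) *$\|\nabla R(y)\|_p=\|y\|_*/\rho$ and $D(y,y')\ge\|y-y'\|_*^2/(2\bar\rho)$.*

(ii) *Let $\alpha>0$ and $r=P_{S_\xi^\ominus}z$. The unique maximizer of $\langle y,z\rangle-\alpha R(y)$ over $Y_\xi$ is $0$ if $r=0$, and otherwise*

$$y_i=\min\{\Lambda,\rho\|r\|_p/\alpha\}\ \|r\|_p^{1-p}\,\|r_i\|^{p-2}r_i. \tag{2.1}$$

*Proof.* (i) The function $R$ is continuously differentiable, with $\nabla R(y)_i=\rho^{-1}\|y\|_*^{2-p^*}\|y_i\|^{p^*-2}y_i$ (zero if $y_i=0$). This gives the identity.

Ball, Carlen and Lieb [6] proved that in $L^{p^*}$, for $1<p^*\le2$,

$$\tfrac12\big(\|f+g\|^2+\|f-g\|^2\big)\ge\|f\|^2+(p^*-1)\|g\|^2 .$$

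Send each block $y_i$ to the function $\langle y_i,\cdot\rangle$ on its own standard Gaussian space. Up to a constant factor, this embeds $\|\cdot\|_*$ isometrically in $L^{p^*}$ of the disjoint union of these spaces. So the inequality holds for $\|\cdot\|_*$. Since $p^*-1=1/(p-1)$, the function $R$ is $1/\bar\rho$-strongly convex for that norm.

(ii) For $y\in S_\xi^\ominus$ we have $\langle y,z\rangle\le\langle y,r\rangle\le\|y\|_*\|r\|_p$. Both are equalities along the ray in (2.1). It remains to maximize a quadratic in $\|y\|_*\in[0,\Lambda]$. Uniqueness follows from (i). □

**Definition 3** Fix an integer $L\ge1$ and put $B=2^L$. For an integer $k\ge0$, let $\operatorname{lev}(k)$ be the largest $j\le L$ such that $2^j$ divides $k$. Set

$$b_k=2^{\operatorname{lev}(k)},\qquad[k]_j=2^j\lfloor k/2^j\rfloor,\qquad\mathcal A(k)=\{[k]_j:0\le j\le L\}.$$

We call $k$ a *root* if $\operatorname{lev}(k)=L$. Otherwise its *parent* is $k^-=k-b_k$.

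The next facts are read off the binary expansion of $k$.

**Lemma 2** (i) *If $j\le\operatorname{lev}(k)$, then $[k]_j=k$. If $\operatorname{lev}(k)<j\le L$, then $[k]_j=[k-1]_j$. If $k$ is not a root, then $k^-=[k-1]_{\operatorname{lev}(k)}$.*

(ii) *The set $\mathcal A(k)$ consists of $k$ and its successive parents, ending at a root. Moreover, $l\in\mathcal A(k)$ if and only if $l\le k<l+b_l$.*

## 3 Algorithm

The method rests on three principles.

(i) Each sampled tuple has its own bounded multiplier. It is recomputed on demand from at most $L+1$ stored primal points.

(ii) The gradient of the Lagrangian at iteration $k$ is estimated by correcting the estimate at the parent $k^-$.

(iii) The dual regularizer is $R$ *minus* one Bregman distance for each dyadic time scale.

The third principle is the essential one. Feasibility of order $\varepsilon$ calls for $\rho$ of order $1/\varepsilon$. The smoothed Lagrangian then has smoothness constant of order $1/\varepsilon$, and the usual variance-reduction bound gives only $\varepsilon^{-4}$. The subtracted terms remove this loss.

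**Assumption 1** *We have $h_*=\inf_Ch>-\infty$. There are positive constants $G,\sigma_h,\mu_h,\mu_0,\mu_c$ such that, for all $u,w\in C$ and all $q$,*

$$\|\nabla h(u)\|\le G,\qquad\|J_q(u)\|\le\mu_0,\qquad\|J_q(u)-J_q(w)\|\le\mu_c\|u-w\|,$$

$$\sum_q\omega_q\|\nabla h_q(u)-\nabla h(u)\|^2\le\sigma_h^2,\qquad\sum_q\omega_q\|\nabla h_q(u)-\nabla h_q(w)\|^2\le\mu_h^2\|u-w\|^2 .$$

This holds, for example, when $C$ is compact and all derivatives are Lipschitz. The starting point $u_0\in C$ may be infeasible. With $\bar r\ge\max_q\|r_q(u_0)\|$, define

$$\mu=\nu\mu_0,\quad\ell=\mu_h+\nu\Lambda\mu_c,\quad\sigma=\sigma_h+\Lambda\mu,\quad\Delta=h(u_0)-h_*+\nu\Lambda\bar r,$$

and the stepsize

$$\eta=\big(3\ell\sqrt B+16L\bar\rho\mu^2\big)^{-1}. \tag{3.1}$$

### 3.1 Multiplier Procedure

---

**Algorithm 1** Multipliers of a tuple

**Require:** an index $k$, a tuple $\xi$, and the points $u_l$ for $l\in\mathcal A(k)$.

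**for** $l\in\mathcal A(k)$ in increasing order, compute

$$s_l(\xi)=\frac1{2L}\sum_{\operatorname{lev}(l)<j<L}\nabla R\big(y_{[l]_j}(\xi)\big),\qquad\alpha_l=1-\frac{\#\{j:\operatorname{lev}(l)<j<L\}}{2L},$$

$$y_l(\xi)=\operatorname*{argmax}_{y\in Y_\xi}\ \langle y,c_\xi(u_l)-s_l(\xi)\rangle-\alpha_lR(y), \tag{3.2}$$

$$g_l(\xi)=\nabla h_\xi(u_l)+J_\xi(u_l)^\top y_l(\xi).$$

---

By Lemma 2(ii), the recursion is well defined and $y_l(\xi)$ does not depend on $k$. The maximizer in (3.2) is given by (2.1). The procedure makes at most $n(L+1)$ oracle calls.

If $p=2$ and the norm bound is inactive, then

$$y_l=\alpha_l^{-1}P_{S^\ominus_\xi}\Big(\rho c_\xi(u_l)-\frac1{2L}\sum_{\operatorname{lev}(l)<j<L}y_{[l]_j}\Big).$$

This has the form of the classical ALM update, with earlier multipliers entering with a negative sign.

### 3.2 Main Algorithm

---

**Algorithm 2** Stochastic ALM with dyadic anchors

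**Require:** $u_0\in C$, the parameters $n,p,\rho,\Lambda,L$, and a positive multiple $T$ of $B$.

**for** $k=0,\dots,T-1$ **do**

▷ **Step 1.** Draw a batch $\mathcal B_k$ of $b_k$ fresh independent tuples. Run Algorithm 1 on each.

▷ **Step 2.** Set

$$d_k=\begin{cases}b_k^{-1}\sum_{\xi\in\mathcal B_k}g_k(\xi)&\text{if $k$ is a root},\\[2pt] d_{k^-}+b_k^{-1}\sum_{\xi\in\mathcal B_k}\big(g_k(\xi)-g_{k^-}(\xi)\big)&\text{otherwise}.\end{cases}$$

▷ **Step 3.** Set $u_{k+1}=P_C(u_k-\eta d_k)$.

**return** $u_{\hat k}$, where $\hat k$ is independent and uniform on $\{1,\dots,T\}$.

---

The multiplier that certifies $u_k$ is

$$\lambda_{k,q}=\omega_q^{-1}\,\mathbf E_\xi\sum_{i:\,q_i=q}y_{k,i}(\xi).$$

It is determined by the points $u_l$, $l\in\mathcal A(k)$, and the algorithm never forms it. By construction,

$$\langle\lambda_k\,\|\,v\rangle=\mathbf E_\xi\langle y_k(\xi),v_\xi\rangle\quad\text{for every }v. \tag{3.3}$$

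In particular,

$$\bar g_k:=\mathbf E_\xi g_k(\xi)=\nabla h(u_k)+\sum_q\omega_qJ_q(u_k)^\top\lambda_{k,q}.$$

We write $e_k=d_k-\bar g_k$ for the sampling error and usually omit the argument $\xi$.

## 4 Convergence Properties

The analysis has four steps.

(i) The multipliers are bounded and nearly complementary (Lemma 3).

(ii) A potential decreases in proportion to their squared movement at every time scale (Lemma 4).

(iii) The same movement controls the sampling error (Lemma 5). Together these give Theorem 1.

(iv) Regularity turns stationarity into feasibility (Propositions 1 and 2).

Assumption 1 is in force throughout this section.

### 4.1 Auxiliary Results

Hölder's inequality gives $\sum_i\|y_i\|\le\nu\|y\|_*$. Hence, for $u,w\in C$,

$$\|J_\xi(u)^\top y\|\le\mu\|y\|_*,\qquad\|(J_\xi(u)-J_\xi(w))^\top y\|\le\nu\mu_c\|y\|_*\|u-w\| .$$

We also have $\|c_\xi(u)-c_\xi(w)\|_p\le\mu\|u-w\|$. By Minkowski's inequality, $\mathbf E_\xi\|g_k-\bar g_k\|^2\le\sigma^2$ and

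$$\big(\mathbf E_\xi\|g_k-g_l\|^2\big)^{1/2}\le\ell\|u_k-u_l\|+\mu\big(\mathbf E_\xi\|y_k-y_l\|_*^2\big)^{1/2}. \tag{4.1}$$

**Lemma 3** *Fix $k$ and $\xi$, and let $r'=P_{S_\xi^\ominus}(c_\xi(u_k)-s_k)$.*

(i) *We have $\|r'-r_\xi(u_k)\|_p\le\|s_k\|_p\le\gamma/2$, and each $y_{k,i}$ is a nonnegative multiple of $r_i'$. If $\|r'\|_p\ge\gamma$, then $y_{k,i}=\Lambda\|r'\|_p^{1-p}\|r_i'\|^{p-2}r_i'$.*

(ii) *We have $\lambda_k\in S^\ominus$, $\sum_q\omega_q\|\lambda_{k,q}\|\le\nu\Lambda$ and $\operatorname{comp}(u_k,\lambda_k)\le\Lambda\gamma/2$. If $p=2$, then $|||\lambda_k|||\le\sqrt n\Lambda$.*

*Proof.* (i) By Lemma 1(i), each of the fewer than $L$ gradients in $s_k$ has $p$-norm at most $\gamma$. The projection is nonexpansive in each block. The remaining claims follow from (2.1) and $\alpha_k\le1$.

(ii) The inclusion holds because each $S_q^\ominus$ is a convex cone. By (3.3), $\langle\lambda_k\,\|\,v\rangle\le\Lambda\mathbf E_\xi\|v_\xi\|_p$. This is at most $\nu\Lambda\max_q\|v_q\|$, and for $p=2$ it is at most $\sqrt n\Lambda|||v|||$. Both norm bounds follow.

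By (i), $y_k$ is orthogonal to $P_{S_\xi}(c_\xi(u_k)-s_k)$. Therefore

$$\operatorname{comp}(u_k,\lambda_k)=\mathbf E_\xi\big\langle y_k,\ P_{S_\xi}(c_\xi(u_k)-s_k)-P_{S_\xi}c_\xi(u_k)\big\rangle\le\Lambda\gamma/2 .\qquad\square$$

For each tuple define

$$F_k(u,y)=h_\xi(u)+\langle y,c_\xi(u)\rangle-R(y)+\frac1{2L}\sum_{j=0}^{L-1}D\big(y,y_{[k]_j}\big).$$

The potential and, for $k\ge1$, the dual movement are

$$\Phi_k=\mathbf E_\xi F_k(u_k,y_k),\qquad Q_k=\mathbf E_\xi\sum_{j=0}^{\min\{\operatorname{lev}(k),L-1\}}\big\|y_k-y_{[k-1]_j}\big\|_*^2 .$$

Keeping only the term $j=0$, or the term $j=\operatorname{lev}(k)$ when $k$ is not a root, gives

$$\mathbf E_\xi\|y_k-y_{k-1}\|_*^2\le Q_k,\qquad\mathbf E_\xi\|y_k-y_{k^-}\|_*^2\le Q_k. \tag{4.2}$$

**Lemma 4** *We have $\Phi_k\ge h_*$, $\Phi_0\le h_*+\Delta$ and*

$$\Phi_{k+1}\le\Phi_k-\frac{\|u_{k+1}-u_k\|^2}{2\eta}-\frac{Q_{k+1}}{4L\bar\rho}+\eta\|e_k\|^2. \tag{4.3}$$

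*Proof.* Up to a constant, $F_k(u_k,\cdot)$ is the objective in (3.2) plus a multiple of $D(\cdot,y_k)$. The latter has zero gradient at $y_k$. So $y_k$ satisfies the first-order condition for maximizing $F_k(u_k,\cdot)$ over $Y_\xi$. Since $F_k(u_k,\cdot)+R/2$ is affine, every $y\in Y_\xi$ satisfies

$$F_k(u_k,y)\le F_k(u_k,y_k)-\tfrac12D(y,y_k)\le F_k(u_k,y_k)-\frac{\|y-y_k\|_*^2}{4\bar\rho}. \tag{4.4}$$

Taking $y=0$ gives $F_k(u_k,y_k)\ge h_\xi(u_k)$, so $\Phi_k\ge h_*$. Next,

$$F_0(u_0,y_0)\le h_\xi(u_0)+\langle y_0,r_\xi(u_0)\rangle\le h_\xi(u_0)+\nu\Lambda\bar r,$$

which bounds $\Phi_0$.

Put $v=u_{k+1}-u_k$. We have

$$
\begin{aligned}
F_k(u_{k+1},y_{k+1})\le{}&F_k(u_k,y_{k+1})+h_\xi(u_{k+1})-h_\xi(u_k)\\
&+\langle y_k,c_\xi(u_{k+1})-c_\xi(u_k)\rangle+\mu\|y_{k+1}-y_k\|_*\|v\| .
\end{aligned}
$$

Apply (4.4) with $y=y_{k+1}$, and use $\mu x\|v\|-x^2/(4\bar\rho)\le\bar\rho\mu^2\|v\|^2$ for real $x$. The function $h+\mathbf E_\xi\langle y_k,c_\xi(\cdot)\rangle$ has an $\ell$-Lipschitz gradient on $C$, equal to $\bar g_k$ at $u_k$. Thus

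$$\mathbf E_\xi F_k(u_{k+1},y_{k+1})\le\Phi_k+\langle\bar g_k,v\rangle+(\ell/2+\bar\rho\mu^2)\|v\|^2 .$$

Step 3 gives $\langle d_k,v\rangle\le-\|v\|^2/\eta$, and hence $\langle\bar g_k,v\rangle\le-\frac3{4\eta}\|v\|^2+\eta\|e_k\|^2$. By (3.1), $\ell/2+\bar\rho\mu^2\le1/(4\eta)$. Therefore

$$\mathbf E_\xi F_k(u_{k+1},y_{k+1})\le\Phi_k-\frac{\|v\|^2}{2\eta}+\eta\|e_k\|^2 .$$

Finally, by Lemma 2(i), the passage from $F_k$ to $F_{k+1}$ moves the anchors $y_{[k]_j}$ with $j\le\operatorname{lev}(k+1)$ to $y_{k+1}$ and leaves the others fixed. So

$$F_k(u_{k+1},y_{k+1})-F_{k+1}(u_{k+1},y_{k+1})=\frac1{2L}\sum_{j=0}^{\min\{\operatorname{lev}(k+1),L-1\}}D\big(y_{k+1},y_{[k]_j}\big).$$

By Lemma 1(i), the mean of the right side over $\xi$ is at least $Q_{k+1}/(4L\bar\rho)$. □

Define the totals

$$\mathsf U=\sum_{k=0}^{T-1}\mathbf E\|u_{k+1}-u_k\|^2,\qquad\mathsf Q=\sum_{k=1}^T\mathbf EQ_k,\qquad\mathsf V=\sum_{k=0}^{T-1}\mathbf E\|e_k\|^2 .$$

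They are finite because a run has finitely many possible outcomes.

**Lemma 5** *We have $\mathsf V\le T\sigma^2/B+2\ell^2B\,\mathsf U+2\mu^2\mathsf Q$.*

*Proof.* Put $W_l=\sigma^2$ if $l$ is a root, and $W_l=\mathbf E\,\mathbf E_\xi\|g_l-g_{l^-}\|^2$ otherwise. The functions $g_0,\dots,g_k$ are determined before $\mathcal B_k$ is drawn. So $\mathbf E\|e_k\|^2\le W_k/b_k$ at a root. At any other $k$, the difference $e_k-e_{k^-}$ is conditionally centered, which gives

$$\mathbf E\|e_k\|^2\le\mathbf E\|e_{k^-}\|^2+W_k/b_k .$$

Hence $\mathbf E\|e_k\|^2\le\sum_{l\in\mathcal A(k)}W_l/b_l$. By Lemma 2(ii), each $l$ belongs to exactly $b_l$ of the sets $\mathcal A(k)$. It follows that $\mathsf V\le\sum_{l<T}W_l$.

The roots contribute $T\sigma^2/B$. For any other $l$, (4.1), (4.2) and the Cauchy–Schwarz inequality give

$$W_l\le2\ell^2b_l\sum_{k=l^-}^{l-1}\mathbf E\|u_{k+1}-u_k\|^2+2\mu^2\mathbf EQ_l .$$

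The intervals $[l^-,l)$ with a given level $j$ are disjoint, and $\sum_{j<L}2^j\le B$. Summing over $l$ completes the proof. □

### 4.2 Main Theorem

**Theorem 1** *Under Assumption 1, Algorithm 2 has the following properties for every $M$.*

(i) *Its iterates satisfy*

$$\frac1T\sum_{k=1}^T\mathbf E\operatorname{stat}(u_k,\lambda_k)^2\le25\left(\frac{\Delta\,(3\ell\sqrt B+16L\bar\rho\mu^2)}{T}+\frac{\sigma^2}B\right). \tag{4.5}$$

(ii) *In every run and for every $k$, we have $\lambda_k\in S^\ominus$, $\sum_q\omega_q\|\lambda_{k,q}\|\le\nu\Lambda$ and $\operatorname{comp}(u_k,\lambda_k)\le\Lambda^2/(2\rho)$.*

(iii) *It makes at most $nT(L+1)(L+2)/2$ oracle calls.*

In (4.5) the penalty term is added to the term in $\sqrt B$. The usual analysis multiplies $\rho$ by $\sqrt B$.

*Proof.* (i) Let $\Theta=\Delta/(\eta T)+\sigma^2/B$ and $\mathsf Z=\mathsf U/(4\eta^2)+2\mu^2\mathsf Q$. By (3.1),

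$$\frac1{4L\bar\rho\eta}\ge4\mu^2,\qquad2\ell^2B\le\frac1{4\eta^2},\qquad\ell\le\frac1{4\eta}.$$

Summing (4.3) and dividing by $\eta$ gives $2\mathsf Z\le\Delta/\eta+\mathsf V$. Lemma 5 gives $\mathsf V\le T\sigma^2/B+\mathsf Z$. Hence $\mathsf Z\le T\Theta$ and $\mathsf V\le2T\Theta$.

Step 3 implies $(u_k-u_{k+1})/\eta-d_k\in N_C(u_{k+1})$. With (4.1) and (4.2),

$$
\begin{aligned}
\operatorname{stat}(u_{k+1},\lambda_{k+1})&\le\frac{\|u_{k+1}-u_k\|}\eta+\|\bar g_{k+1}-\bar g_k\|+\|e_k\|\\
&\le\frac5{4\eta}\|u_{k+1}-u_k\|+\mu\sqrt{Q_{k+1}}+\|e_k\| .
\end{aligned}
$$

The expected sum of the squares is thus at most $3(\frac{25}4\mathsf Z+\mathsf V)\le25T\Theta$.

(ii) This is contained in Lemma 3(ii).

(iii) Any $B$ consecutive iterations contain one root and $B/2^{j+1}$ indices of each level $j<L$. They draw $B(1+L/2)$ tuples, each costing at most $n(L+1)$ calls. □

### 4.3 Convergence to KKT points

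Feasibility requires a regularity condition. We consider two, each with a constant $\zeta>0$.

**(EB)** For all $u\in C$,

$$\zeta\,|||r(u)|||\le\operatorname{dist}\Big(-\sum_q\omega_qJ_q(u)^\top r_q(u),\ N_C(u)\Big).$$

**(MF)** There is $\gamma_0>0$ with the following property. Let $K_q(u)$ be the convex cone generated by $\{P_{S_q^\ominus}z:\|z-c_q(u)\|\le\gamma_0\}$. For all $u\in C$ and all $\lambda\in\prod_qK_q(u)$,

$$\zeta\sum_q\omega_q\|\lambda_q\|\le\operatorname{dist}\Big(-\sum_q\omega_qJ_q(u)^\top\lambda_q,\ N_C(u)\Big).$$

Condition (EB) is the weighted form of the error-bound condition used in [1, 10, 17, 20]. It permits redundant constraints. For instance, it holds for a consistent linear system $A_qu=a_q$ on $\mathbb R^K$, with $\zeta^2$ the least positive eigenvalue of $\sum_q\omega_qA_q^\top A_q$.

Condition (MF) is a uniform Mangasarian–Fromovitz condition and does not depend on the weights. For scalar inequalities, it holds if at each $u$ some unit tangent direction to $C$ decreases every constraint with $c_q(u)>-\gamma_0$ at rate at least $\zeta$.

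When $C=\mathbb R^K$, both conditions follow from the inequality $\zeta|||v|||\le\|\sum_q\omega_qJ_q(u)^\top v_q\|$ for all $v$. An inequality of that type is applied to the multiplier estimates in [19, (4.91)].

**Proposition 1** *Assume (EB), with $\zeta\le\mu_0$ without loss of generality. Put $\chi=\mu_0/\zeta$ and choose*

$$p=2,\qquad n=\lceil192\chi^3\rceil,\qquad\Lambda=144G/(\zeta\sqrt n).$$

*If $\operatorname{stat}(u_k,\lambda_k)\le G$, then $|||r(u_k)|||\le4\chi\gamma/\sqrt n\le\gamma$.*

*Proof.* All functions are evaluated at $u_k$. Let $\kappa=|||r|||$ and suppose that $\gamma<\sqrt n\kappa/(4\chi)$. By (EB) and Moreau's decomposition, there is a unit vector $e\in N_C(u_k)^\ominus$ such that the vectors $w_q=-J_qe$ satisfy $\langle r\,\|\,w\rangle\ge\zeta\kappa$. Note that $\|w_q\|\le\mu_0$, so $\|w_\xi\|\le\sqrt n\mu_0$.

The sum $\langle r_\xi,w_\xi\rangle$ has mean at least $n\zeta\kappa$ and variance at most $n\mu_0^2\kappa^2$. Consider the events

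$$E_1=\{\langle r_\xi,w_\xi\rangle\ge n\zeta\kappa/2\},\qquad E_2=\{\|r_\xi\|\le2\sqrt n\kappa\}.$$

By the inequalities of Chebyshev and Markov, their complements have probability at most $4\chi^2/n\le1/(48\chi)$ and $1/4$, respectively. So $E_1\cap E_2$ has probability at least $1/2$.

On $E_1$, Lemma 3(i) gives

$$\langle r',w_\xi\rangle\ge n\zeta\kappa/2-\gamma\sqrt n\mu_0/2\ge n\zeta\kappa/4 .$$

Thus $\|r'\|\ge\sqrt n\kappa/(4\chi)>\gamma$. Consequently $y_k=\Lambda r'/\|r'\|$ and $\langle y_k,w_\xi\rangle\ge0$.

On $E_1\cap E_2$ we also have $\|r'\|\le3\sqrt n\kappa$, so $\langle y_k,w_\xi\rangle\ge\Lambda\sqrt n\zeta/12$. Off $E_1$ we have $\langle y_k,w_\xi\rangle\ge-\Lambda\sqrt n\mu_0$. Therefore

$$\mathbf E_\xi\langle y_k,w_\xi\rangle\ge\Lambda\sqrt n\,(\zeta/24-\zeta/48)=3G .$$

It follows that $\operatorname{stat}(u_k,\lambda_k)\ge\langle-\bar g_k,e\rangle\ge2G$, a contradiction. □

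**Proposition 2** *Assume (MF). Let $0<\delta<1$ and $\gamma\le2\gamma_0$, and choose*

$$n=\lceil1/\delta\rceil,\qquad p=\max\{2,\ln n\},\qquad\Lambda=16G/\zeta .$$

*Then $\nu\le3$. If $\operatorname{stat}(u_k,\lambda_k)\le G$, then $\operatorname{viol}_{11\gamma}(u_k)\le\delta$.*

*Proof.* The bound on $\nu$ follows from $p\ge\ln n$. Suppose that $\operatorname{viol}_{11\gamma}(u_k)>\delta$. Call $q$ *large* if $\|r_q\|>\gamma$. Put $v_q=r_q/\|r_q\|$ for large $q$, and $v_q=0$ otherwise.

If $q_i$ is large, then $\|r_i'-r_{q_i}\|\le\|r_{q_i}\|/2$, so the angle between these vectors is at most $\pi/6$. By Lemma 3(i), every tuple satisfies

$$\langle y_k,v_\xi\rangle\ge\tfrac12\sum_{i:\,q_i\text{ large}}\|y_{k,i}\|\ge0 .$$

With probability at least $1-(1-\delta)^n\ge1/2$, the tuple contains a block with $\|r_{q_i}\|>11\gamma$. In that case $\|r'\|_p\ge10\gamma$. The blocks of $r'$ whose index is not large have joint $p$-norm at most $3\nu\gamma/2\le\|r'\|_p/2$. Hence

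$$\sum_{i:\,q_i\text{ large}}\|y_{k,i}\|=\Lambda\sum_{i:\,q_i\text{ large}}\Big(\frac{\|r_i'\|}{\|r'\|_p}\Big)^{p-1}\ge\Lambda\sum_{i:\,q_i\text{ large}}\Big(\frac{\|r_i'\|}{\|r'\|_p}\Big)^{p}\ge\frac{3\Lambda}4 .$$

By (3.3), $\sum_q\omega_q\|\lambda_{k,q}\|\ge\langle\lambda_k\,\|\,v\rangle\ge3\Lambda/16=3G/\zeta$. Since $\|s_{k,i}\|\le\gamma_0$, we have $\lambda_{k,q}\in K_q(u_k)$. Condition (MF) now gives $\operatorname{stat}(u_k,\lambda_k)\ge2G$, a contradiction. □

## 5 Oracle Complexity

### 5.1 Upper Bounds

**Theorem 2** *Let Assumption 1 hold and let $0<\varepsilon\le\min\{G,1/2\}$. With the parameters given in the proof, the following hold.*

(i) *Under (EB), Algorithm 2 makes $O(\varepsilon^{-3}\log^3(1/\varepsilon))$ oracle calls, and $|||\lambda_{\hat k}|||\le144G/\zeta$. With probability at least $3/4$, the pair $(u_{\hat k},\lambda_{\hat k})$ is $\varepsilon$-KKT and $|\langle\lambda_{\hat k}\,\|\,c(u_{\hat k})\rangle|\le\varepsilon$.*

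(ii) *Under (MF), for $0<\delta<1$, it makes $O(\delta^{-1}\varepsilon^{-3}\log^3(1/\varepsilon)\log(2/\delta))$ calls. With probability at least $3/4$, the pair $(u_{\hat k},\lambda_{\hat k})$ is $(\varepsilon,\delta)$-KKT.*

*The hidden constants depend only on those of Assumption 1 and on $h(u_0)-h_*$, $\bar r$, $\zeta$, $\gamma_0$. They do not depend on $M$, $K$, the $m_q$ or the weights.*

*Proof.* In case (i), take $n,p,\Lambda$ from Proposition 1 and $\gamma=\varepsilon/(1+5\chi\Lambda)$. In case (ii), take them from Proposition 2 and $\gamma=\min\{\varepsilon/11,2\varepsilon/\Lambda,2\gamma_0\}$. In both cases $\rho=\Lambda/\gamma$.

Let $L\ge1$ be minimal with $B\ge200\sigma^2/\varepsilon^2$. Let $T$ be the least positive multiple of $B$ with $T\ge200\Delta/(\eta\varepsilon^2)$. Theorem 1 gives $\operatorname{comp}(u_{\hat k},\lambda_{\hat k})\le\varepsilon$ and

$$\mathbf E\operatorname{stat}(u_{\hat k},\lambda_{\hat k})^2\le\varepsilon^2/4. \tag{5.1}$$

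So $\operatorname{stat}\le\varepsilon\le G$ with probability at least $3/4$. On this event the relevant proposition gives feasibility. In case (i), Lemma 3 bounds the multiplier and yields

$$|\langle\lambda_{\hat k}\,\|\,c(u_{\hat k})\rangle|\le\operatorname{comp}(u_{\hat k},\lambda_{\hat k})+|||\lambda_{\hat k}|||\cdot|||r(u_{\hat k})|||\le\Lambda\gamma/2+4\chi\Lambda\gamma\le\varepsilon .$$

The numbers $\nu,\Lambda,\mu,\ell,\sigma,\Delta$ are bounded independently of $\varepsilon$ and $\delta$. Thus $B=O(\varepsilon^{-2})$, $L=O(\log(1/\varepsilon))$, $1/\eta=O(pL/\varepsilon)$ and $T=O(pL\varepsilon^{-3})$. By Theorem 1(iii), the number of calls is $O(npL^3\varepsilon^{-3})$. □

**Corollary 1** *Let Assumption 1 and (EB) hold. Run the method of Theorem 2(i) with $\varepsilon_l=2^{-l}\min\{G,1/2\}$ for $l=0,1,\dots$. Almost surely, the residuals $\operatorname{stat}$, $\operatorname{comp}$ and $|||r|||$ of the resulting pairs are summable, and every cluster point is a KKT pair.*

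*Proof.* By (5.1), the sum of the stationarity residuals has finite mean. Almost surely it is finite, and its terms are eventually at most $G$. From then on the other two residuals are at most $\varepsilon_l$. The last claim follows from continuity and the closedness of the graph of $N_C$. □

The corollary also covers (MF), which implies (EB) with constant $\zeta\min_q\sqrt{\omega_q}$.

### 5.2 Lower Bounds

An algorithm may now choose each query $(q,u)$, and its output $\hat u\in C$, as any randomized function of the earlier answers. Call an instance *normalized* if $u_0$ is feasible and if $h(u_0)-h_*$ and the constants of Assumption 1 are at most a fixed, sufficiently large absolute constant.

**Theorem 3** *There are absolute constants $\varepsilon_0,\kappa_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

(i) *Let $\varepsilon\le\vartheta\le1/80$ and $\exp(-1/\varepsilon)\le\delta\le1/8$. Consider an algorithm that makes at most $\kappa_0\delta^{-1}\varepsilon^{-2}\vartheta^{-1}$ calls. There is a normalized instance on which, with probability at least $3/4$, no $\lambda\in S^\ominus$ satisfies*

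$$\operatorname{stat}(\hat u,\lambda)\le\varepsilon,\qquad\operatorname{comp}(\hat u,\lambda)\le\vartheta,\qquad\operatorname{viol}_\vartheta(\hat u)\le\delta. \tag{5.2}$$

*The instance has $h_q=h$ for all $q$, has scalar inequality constraints, and satisfies (MF) with $\zeta=\gamma_0=1$.*

(ii) *Consider an algorithm that makes at most $\kappa_0\varepsilon^{-3}$ calls. There is a normalized instance satisfying (EB) with $\zeta=1$ on which, with probability at least $3/4$, $\operatorname{stat}(\hat u,\lambda)>\varepsilon$ for all $\lambda$.*

Part (ii), and part (i) with $\vartheta=\varepsilon$, match Theorem 2 up to logarithms.

Part (i) also explains why Theorem 2 uses two notions of feasibility. An $\varepsilon$-KKT pair satisfies (5.2) with $\vartheta=1/80$ and $\delta=6400\varepsilon^2$. So under (MF) alone, finding one takes $\Omega(\varepsilon^{-4})$ calls.

*Proof.* We prove (i) in four steps and then adapt the argument to (ii).

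**Step 1: the instances.** Put

$$N=\lfloor1/(40\varepsilon^2)\rfloor,\qquad M=\lfloor N/(8\delta)\rfloor,\qquad a=80\vartheta,\qquad W=\lfloor1/a\rfloor,\qquad\omega_q=1/M .$$

The variable is $u=(t,\tau,x^1,\dots,x^W)$ with $x^j\in\mathbb R^M$. Let $C=[-1,\infty)\times[0,W]\times[-a,a]^{WM}$ and $u_0=0$.

The hidden data are $\theta^1,\dots,\theta^W\in\{0,\pm1\}^M$, with supports $A_1,\dots,A_W$. Call $\theta$ *balanced* if $0.9N\le|A_j|\le1.1N$ for all $j$. Define

$$X_j=\frac{\langle\theta^j,x^j\rangle}{aN},\qquad z_q^j=a|\theta_q^j|-\theta_q^jx_q^j\in[0,2a],\qquad z^0=0 .$$

Fix nondecreasing, piecewise quadratic $C^1$ functions $\Psi$ and $\Gamma$ such that

- $\Psi=0$ on $(-\infty,\frac14]$, $\Psi=1$ on $[\frac12,\infty)$ and $\Psi'\le8$;
- $\Gamma=0$ on $(-\infty,\frac18]$, $\Gamma'=1$ on $[\frac14,\infty)$ and $\Gamma'\le1$.

Let $\psi_0=1$ and $\psi_j=\Psi(X_j)$. Let $w_j(\tau)=\sin^2(\pi\tau)\mathbf 1_{[j-1,j]}(\tau)$ and $I_j(\tau)=\int_0^\tau\max\{0,1-|s-j|\}\,ds$. Set

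$$f_q=\sum_{j=1}^Ww_j(\tau)\big(\psi_{j-1}z_q^j+\psi_jz_q^{j-1}\big),\qquad
\varphi=60a\Big(\tau-2\sum_{j=0}^W\psi_jI_j(\tau)\Big)-33a\sum_{j=1}^W\Gamma(X_j).$$

The instance is $h_q=t+\varphi$, $c_q=f_q-t$, $S_q=(-\infty,0]$.

**Step 2: balanced instances are normalized.** The linear map $x\mapsto(X_j)_j$ has norm at most $\sqrt{1.1}/(a\sqrt N)\le1$.

Consider $\varphi$ as a function of $(\tau,X)$. Its $W+1$ first partial derivatives are $O(a)$. Its Hessian, where defined, has entries $O(a)$ and is diagonal except for at most two symmetric pairs of entries. Since $aW\le1$ and $|X_j|\le1.1$, the value of $\varphi$, its gradient and the Lipschitz constant of its gradient are $O(1)$ on $C$.

On the slab $\tau\in[j-1,j]$, the function $f_q$ depends only on the five bounded quantities $\tau-j$, $X_{j-1}$, $X_j$, $z_q^{j-1}$, $z_q^j$ (three if $j=1$). It does so through a fixed function with Lipschitz gradient. Both $f_q$ and $\nabla f_q$ vanish at integer $\tau$. So $\nabla f_q$ is bounded and Lipschitz on $C$, with absolute constants.

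We have $c_q(0)=0$, so $u_0$ is feasible. Finally, $\partial_tc_q=-1$, and all vectors in $N_C(u)$ have nonpositive $t$-component. This gives (MF) with $\zeta=1$.

**Step 3: if $\theta$ is balanced, (5.2) forces $X_W(\hat u)>1/2$.** Since $\sum_qz_q^j=a(|A_j|-NX_j)$, we have

$$X_j\le\tfrac12\quad\Longrightarrow\quad\#\{q:z_q^j>a/8\}>N/8. \tag{5.3}$$

Indeed, otherwise $0.4aN\le\sum_qz_q^j\le2aN/8+1.1aN/8<0.4aN$.

Assume (5.2) and put $\hat\lambda_q=\omega_q\lambda_q\ge0$. Since $f_q\ge0$ and $\delta<1$, we have $t\ge-\vartheta>-1$. Stationarity in $t$ then gives $3/4\le\sum_q\hat\lambda_q\le2$.

Regard $H=\varphi+\sum_q\hat\lambda_qf_q$ as a function of independent arguments $(\tau,X,z)$. Then $\partial H/\partial z_q^j\ge0$. Since $w_j+w_{j+1}\le1$ and $z\le2a$,

$$\partial H/\partial X_j\le4a\Psi'(X_j)-33a\Gamma'(X_j).$$

The right side is always nonpositive, and it is at most $-a$ when $X_j\in[\frac14,\frac12]$.

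If $z_q^j>0$, then $q\in A_j$ and $x_q^j$ can move in the direction $\theta_q^j$ within $C$. Since $C$ is a product of intervals,

$$\varepsilon^2\ge\sum_{(j,q):\,z_q^j>0}\Big(\frac{\partial H}{\partial z_q^j}-\frac1{aN}\frac{\partial H}{\partial X_j}\Big)^2. \tag{5.4}$$

If some $X_j$ lay in $[\frac14,\frac12]$, then (5.3) and (5.4) would give $\varepsilon^2\ge1/(8N)$, which is false. Hence every $\psi_j$ is $0$ or $1$. Suppose for contradiction that $\psi_W=0$.

Write $\tau=j-1+s$ with $1\le j\le W$ and $0\le s\le1$. Then

$$\partial_\tau\varphi=60a\beta,\qquad\beta=1-2(1-s)\psi_{j-1}-2s\psi_j,\qquad\Big|\sum_q\hat\lambda_q\partial_\tau f_q\Big|\le8\pi a<26a .$$

If $|\beta|\ge1/2$, then $\partial_\tau H$ has the sign of $\beta$ and magnitude at least $4a>\varepsilon$. The corresponding descent direction is feasible, because $\beta=-1$ at $\tau=0$ and $\beta=1$ at $\tau=W$. This contradicts (5.2).

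So $|\beta|<1/2$. This forces $\psi_{j-1}\ne\psi_j$ and $\frac14<s<\frac34$, and hence $w_j(\tau)\ge1/2$. Let $l\in\{j-1,j\}$ be the index with $\psi_l=0$. Then $l\ge1$, $X_l<1/4$, and for all $q$,

$$f_q=w_j(\tau)z_q^l,\qquad\partial H/\partial z_q^l\ge\hat\lambda_q/2. \tag{5.5}$$

By (5.3), blocks of total weight more than $N/(8M)\ge\delta$ have $f_q>a/16=5\vartheta$. The bound on $\operatorname{viol}_\vartheta$ therefore gives $t>4\vartheta$.

Now $\operatorname{comp}=\sum_q\hat\lambda_q\max\{t-f_q,0\}\le\vartheta$. So the indices with $z_q^l=0$ carry $\hat\lambda$-mass at most $1/4$. The other indices carry mass at least $1/2$, and there are at most $1.1N$ of them. By (5.4), (5.5) and the Cauchy–Schwarz inequality, $\varepsilon^2\ge1/(18N)$. This is false, so $\psi_W=1$ and $X_W>1/2$.

**Step 4: reaching $X_W>1/2$ takes many calls.** Draw the entries of $\theta$ independently, equal to each of $\pm1$ with probability $N/(2M)$ and to $0$ otherwise. Let $n_0=\lfloor M/32\rfloor$ and count the output as one more query. For small $\kappa_0$ there are at most $Wn_0$ queries. Split them into $W$ consecutive rounds of at most $n_0$ queries.

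Consider a simulated run. In round $j$, its answers are computed with $\Psi(X_l)$ and $\Gamma(X_l)$ replaced by the zero function for all $l\ge j$. The answer to $(q,u)$ then depends on $\theta$ only through $\theta^1,\dots,\theta^{j-1}$ and the single entry $\theta_q^j$. We regard these data as revealed.

By Chernoff's bound, $\theta$ fails to be balanced with probability at most $2W\exp(-N/300)$. The number of nonzero entries of $\theta^j$ revealed in round $j$ is dominated by a binomial variable of mean at most $N/32$. It exceeds $N/16$ with probability at most $\exp(-N/96)$.

Fix a query $u$ of round $j$ and an index $l\ge j$. Condition on the algorithm's random bits, on the data revealed so far, and on $A_l$. Then $u$ is fixed, and the unrevealed nonzero entries of $\theta^l$ are independent uniform signs. Suppose that $|A_l|\le1.1N$ and that at most $N/16$ nonzero entries of $\theta^l$ are revealed. Those entries contribute at most $1/16$ to $X_l(u)$. By Hoeffding's inequality, the conditional probability that $X_l(u)>1/8$ is at most

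$$\exp\big(-(N/16)^2/(2.2N)\big)\le\exp(-N/600).$$

A union bound now shows the following, outside an event of probability at most $4W^2M\exp(-N/600)$. The data are balanced, and every query $u$ of every round $j$ has $X_l(u)\le1/8$ for all $l\ge j$. Since $W\le1/\varepsilon$ and $M\le\varepsilon^{-2}\exp(1/\varepsilon)$, the exceptional probability is at most $1/4$ for small $\varepsilon_0$.

The functions $\Psi,\Gamma$ and their derivatives vanish on $(-\infty,1/8]$. So outside the exceptional event, the true and simulated runs coincide by induction, and $X_W(\hat u)\le1/8$. By averaging, some fixed balanced $\theta$ gives $X_W(\hat u)\le1/8$ with probability at least $3/4$. Step 3 completes the proof of (i).

**Proof of (ii).** Take $\vartheta=\varepsilon$ and $M=N$, drop the variable $t$, and set $h_q=\varphi+f_q$ and $c_q=0$. Then (EB) holds trivially. The bounds of Step 2 and the whole of Step 4 are unchanged. The objective is $H$ with $\hat\lambda_q=1/N$. If $\operatorname{stat}\le\varepsilon$ and $X_W\le1/2$, Step 3 applies up to (5.5). Together with (5.3) and (5.4), it gives $\varepsilon^2\ge(N/8)(2N)^{-2}=1/(32N)$, which is false. □

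## 6 Comparison and Related Work

Table 1 lists the closest results. A full evaluation of the constraints counts as $M$ calls. The precise stationarity measures differ somewhat between the papers.

**Table 1** Cost of reaching an approximate KKT point of Problem 1

| Method | Constraints | Regularity or other hypotheses | Oracle calls |
|---|---|---|---|
| Papadimitriou, Vũ [19] | conic, evaluated in full | uniform regularity, conditions on the run | $O(\varepsilon^{-4-\epsilon'}+M\varepsilon^{-2})$, $\epsilon'>0$ |
| Jin, Wang [14] | inequalities, sampled | nearly feasible start | $O(\varepsilon^{-5})$ |
| Curtis, Guo, Robinson [10] | equalities and inequalities in expectation | error bound | $\tilde O(\varepsilon^{-6})$ † |
| Alacaoglu, Wright [1] | equalities in expectation | error bound | $\tilde O(\varepsilon^{-5})$ † |
| Cui et al. [9] | equalities in expectation | LICQ, Lipschitz Hessians | $O(\varepsilon^{-3})$ † |
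| Lu, Mei, Xiao [17] | equalities, evaluated in full | error bound | $\tilde O(M\varepsilon^{-3})$ |
| Liu et al. [16] | equalities, evaluated in full | LICQ | $O(\varepsilon^{-3}+M\varepsilon^{-2})$ |
| Theorems 2(i), 3(ii) | conic, sampled | (EB) | $\tilde\Theta(\varepsilon^{-3})$ |
| Theorems 2(ii), 3(i) | conic, sampled | (MF), $(\varepsilon,\delta)$-KKT | $\tilde\Theta(\delta^{-1}\varepsilon^{-3})$ |

The entries marked † concern a constraint on an average, whereas (1.1) constrains every sample. One can view $(\sqrt{\omega_q}c_q)_q$ as the mean of the estimator that places $\omega_q^{-1/2}c_q$ in block $q$. But the Jacobian of this estimator has mean squared norm $\sum_q\|J_q\|^2$, so the constants in those bounds grow with $M$. In addition, the linear independence constraint qualification (LICQ) of [9, 16] limits the number of constraints to $K$. For convex problems with one constraint per sample, see Fercoq et al. [12].

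Several ingredients come from earlier work.

- Smoothing by a dual regularizer is due to Nesterov [18] and also underlies [19]. Averaging a worst-case loss over small batches appears in Levy et al. [15].
- Step 2 of Algorithm 2 is a tree-structured form of the SPIDER estimator [11]. Such trees were used for private optimization in [4, 5].
- A multiplier step of sign opposite to the classical one [13] appears in the dual descent ALM of Sun and Sun [21]. Allen-Zhu [2] uses logarithmically many proximal terms in the primal variable.
- The lower bound follows the approach of [3, 8], in which a chain of hidden blocks is revealed one block at a time.

To our knowledge, the subtracted dual terms at all time scales, their cancellation against the sampling error, and the hard instances of Theorem 3 are new.

The results have three limitations. Unlike the line-search method of [19], Algorithm 2 sets its parameters from the target accuracy and from bounds on all the problem constants. Its multiplier is represented implicitly, since writing it out would take at least $M$ operations. Finally, logarithmic factors separate the upper and lower bounds.
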